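# On the Complexity of Order-Preserving Label Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimization problems behind ordinary and sparse label propagation obey a comparison principle: raising some observed labels lowers no value of the smallest solution. This paper asks what it costs to retain this property when only $K$ rounds of message passing are available. For total variation minimization on graphs with at most $N$ nodes and $K\le\sqrt N$, we show that the best worst-case error of an order-preserving method, per unit of edge weight, is of order $\sqrt{\min\{K,\log N\}}/K$. Sparse label propagation achieves order $1/K$. For ordinary label propagation, both rates are squared. The lower bound covers arbitrary nonlinear methods. We also show that every method which beats the rate $1/\sqrt K$ on all graphs has inputs for which raising labels from $0$ to $1$ moves an estimate from almost $1$ to almost $0$. This holds even if the method knows the graph in advance.

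## I. Introduction

Graph-based semi-supervised learning extends a few known labels to all nodes of an empirical graph, whose edges join similar data points. Ordinary label propagation (LP) does so by minimizing the Laplacian quadratic form [1]. Sparse label propagation (SLP) minimizes the total variation (TV) instead [2], [3]. On large datasets, these problems are solved approximately by a limited number $K$ of message passing rounds.

Jung [2] shows that the error of SLP, which is based on the primal-dual method of [4], decays like $1/K$. He uses a weighted chain to argue that this rate is essentially optimal, and suggests that chains are among the hardest topologies. Local approximation of the related fractional minimum cut problem is studied in [5].

These results measure a method by its objective value alone. However, exact solutions also respond to the data in the right direction. If some training labels are changed from negative to positive, no prediction changes from positive to negative. The iterates of ordinary LP share this property, as do graph neural networks built from non-decreasing functions [6]. We ask whether any method with this property can be as fast as SLP.

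The closest results known to us concern monotone difference schemes for conservation laws. Such schemes are at most first-order accurate [7], [8], and their error for discontinuous data is in general the square root of the mesh size [9], [10]. On graphs, Bianchi [11] shows that certain positive diffusion filters need a depth quadratic in their range, and that Chebyshev filters remove this slowdown.

These bounds apply to the iteration of particular kinds of updates, whereas we constrain only the map from labels to final estimates. Under this weaker constraint it is not evident that any slowdown remains. Positive dynamics with memory can mix quadratically faster than diffusion [12]. If designed for a given graph, they can even mix in time equal to its diameter plus one [13]. Indeed, we will see that order preservation is compatible with the rate $1/K$ on chains.

### A. Contributions and Outline

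Section II defines order-preserving message passing, and Section III presents two methods of this kind. Section IV contains our main results. Theorem 1 determines the optimal error up to an absolute constant, jointly in the number of rounds and the number of nodes. Theorem 2 shows that faster methods must violate the comparison principle by almost the entire range of the labels. To our knowledge, these are the first lower bounds that separate order-preserving from unrestricted message passing for label propagation. The proofs are in the Appendix.

### B. Notation

Inequalities between vectors are entrywise, and $\mathbf x\wedge\mathbf x'$ and $\mathbf x\vee\mathbf x'$ are the entrywise minimum and maximum. Graph distances count edges and ignore weights. The indicator of an event is $\mathbb 1\{\cdot\}$. Logarithms are natural.

## II. Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a finite simple undirected graph with positive edge weights and no isolated nodes. The weighted degrees and the total weight are
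$$d_i:=\sum_{j}W_{i,j},\qquad \omega:=\sum_{\{i,j\}\in\mathcal E}W_{i,j}=\tfrac12\sum_i d_i .$$
We observe labels $\mathbf a\in[0,1]^{\mathcal M}$ on a sampling set $\mathcal M\subseteq\mathcal V$. A graph signal $\mathbf x\in\mathbb R^{\mathcal V}$ is *feasible* if $x_i=a_i$ for all $i\in\mathcal M$. For $p\in\{1,2\}$, we wish to minimize
$$F_p(\mathbf x):=\sum_{\{i,j\}\in\mathcal E}W_{i,j}|x_i-x_j|^p \tag{1}$$
over the feasible signals. The case $p=1$ is the SLP problem and $p=2$ is the LP problem. With $F_p^*$ denoting the minimum, the *error* of a feasible signal is
$$\operatorname{err}_p(\mathbf x):=\big(F_p(\mathbf x)-F_p^*\big)/\omega .$$
Clipping a signal to $[0,1]$ preserves feasibility and order, and does not increase the error.

The comparison principle follows from the standard inequality
$$F_p(\mathbf x\wedge\mathbf x')+F_p(\mathbf x\vee\mathbf x')\le F_p(\mathbf x)+F_p(\mathbf x').$$
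By this inequality and compactness, there is a smallest minimizer in $[0,1]^{\mathcal V}$. Let $\mathbf x,\mathbf x'$ be the smallest minimizers for labels $\mathbf a\le\mathbf a'$. Then $\mathbf x\wedge\mathbf x'$ is feasible for $\mathbf a$ and $\mathbf x\vee\mathbf x'$ is feasible for $\mathbf a'$. Both must be optimal, and hence $\mathbf x\le\mathbf x'$.

We use the LOCAL model of message passing [14]. The nodes carry distinct identifiers from $\{1,\dots,N\}$, so that $|\mathcal V|\le N$. The *$K$-view* of node $i$ consists of the nodes within distance $K$ of $i$, their observed labels, and all edges incident to them, with weights and endpoint identifiers.

A *$K$-round method* computes a feasible signal in which each $x_i$ is a function of the $K$-view of $i$. This function is arbitrary and may depend on $K$, $N$ and $p$. The method is *order-preserving* if, for every fixed graph, sampling set and assignment of identifiers,
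$$\mathbf a\le\mathbf a'\quad\text{implies}\quad\mathbf x(\mathbf a)\le\mathbf x(\mathbf a'). \tag{2}$$
Nothing is required of the intermediate messages. We study
$$R_p(K,N):=\inf\ \sup\ \operatorname{err}_p(\mathbf x),$$
where the infimum is over order-preserving $K$-round methods and the supremum is over all inputs. Randomization does not reduce this quantity, even if (2) is required only in expectation. By convexity, the expected output is a deterministic method whose error is at most the expected error.

Without (2), the following guarantees are available. Let $\mathbf z\in[0,1]^{\mathcal V}$ minimize $F_1$. By [2, Thm. 1], the average $\bar{\mathbf x}^{(K)}$ of the first $K$ SLP iterates, started from zero, satisfies
$$\operatorname{err}_1(\bar{\mathbf x}^{(K)})\le\frac1{2K\omega}\Big(\sum_i2d_iz_i^2+2\omega\Big)\le\frac3K. \tag{3}$$
For $p=2$, accelerated gradient descent [15] with degree preconditioning achieves error $O(1/K^2)$. Both are $K$-round methods, and neither bound depends on $N$.

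## III. Order-Preserving Label Propagation

Our first method is gradient descent on a Huber-smoothed version of (1), a standard device [16]. For $\mu>0$, let $\psi(s):=\max\{-\mu,\min\{\mu,s\}\}$, and define the operator $\Phi$ by
$$\Phi(\mathbf x)_i:=x_i+\frac1{2d_i}\sum_jW_{i,j}\,\psi(x_j-x_i).$$

---
**Algorithm 1** Clipped Label Propagation

**Input:** graph $\mathcal G$, labels $\mathbf a$ on $\mathcal M$, number of iterations $T$.

**Initialize:** $\mu:=T^{-1/2}$ if $p=1$ and $\mu:=1$ if $p=2$. Set $x_i^{(0)}:=a_i$ on $\mathcal M$ and $x_i^{(0)}:=1/2$ elsewhere.

For $t=0,\dots,T-1$:

1. for all $i\notin\mathcal M$, set $x_i^{(t+1)}:=\Phi(\mathbf x^{(t)})_i$;
2. for all $i\in\mathcal M$, set $x_i^{(t+1)}:=a_i$.

**Output:** $\mathbf x^{(T)}$.

---

The function $\psi$ is odd, and its difference quotients lie in $[0,1]$. Hence, for any two signals, there are numbers $\kappa_{i,j}=\kappa_{j,i}\in[0,1]$ such that
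$$\Phi(\mathbf x)-\Phi(\mathbf x')=\mathbf P(\mathbf x-\mathbf x'),\qquad P_{i,j}=\frac{W_{i,j}\kappa_{i,j}}{2d_i}\ \ (j\neq i),\qquad P_{i,i}=1-\sum_{j\ne i}P_{i,j}\ge\frac12 . \tag{4}$$
Since $\mathbf P$ has non-negative entries, Algorithm 1 is an order-preserving $T$-round method. Its iterates stay in $[0,1]^{\mathcal V}$ because $\Phi$ fixes constant signals. For $p=2$ the clipping is never active, and the algorithm is ordinary LP with a lazy averaging step.

When $K$ is large compared to $\log N$, a node can simulate more than $K$ iterations almost exactly from its $K$-view.

---
**Algorithm 2** Clipped Label Propagation on Local Views

**Input:** graph $\mathcal G$, labels $\mathbf a$ on $\mathcal M$, parameters $K$ and $N$.

**Initialize:** $T:=\max\{K,\lfloor K^2/(8\log N)\rfloor\}$.

Each node $v$:

1. collects its $K$-view;
2. runs $T$ iterations of Algorithm 1 on a private copy of this view, holding all nodes at distance greater than $K$ at the value $1/2$;
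3. sets $\hat x_v$ to its own value in the last iterate.

**Output:** $\hat{\mathbf x}$.

---

By (4), Algorithm 2 is an order-preserving $K$-round method. If $T=K$, it has the same output as Algorithm 1, which sends only one number per neighbour in each round.

## IV. Complexity of Order-Preserving Label Propagation

Algorithm 2 turns out to be optimal up to a constant factor.

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ such that, for $p\in\{1,2\}$, $N\ge N_0$ and $1\le K\le\sqrt N$,*
$$c\left(\frac{\min\{K,\log N\}}{K^2}\right)^{p/2}\le R_p(K,N)\le80\left(\frac{\min\{K,\log N\}}{K^2}\right)^{p/2}. \tag{5}$$
*Algorithm 2 satisfies the upper bound. The lower bound holds already for binary labels and graphs in which every node has at most seven neighbours.*

*Proof.* See Appendices A–C. ∎

For small $\varepsilon\ge N^{-1/3}$, order-preserving TV minimization with error $\varepsilon$ thus takes
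$$\Theta\big(\min\{\varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\log N}\}\big)$$
rounds, whereas $O(1/\varepsilon)$ rounds suffice for SLP. If the guarantee must hold for datasets of every size, order preservation squares the number of rounds. For $p=2$ and $K\le\log N$, no order-preserving method improves on lazy ordinary LP by more than a constant factor.

One might hope to recover the rate (3) by tolerating small violations of (2), or by tailoring the method to the graph before the labels arrive. Our second result rules out both.

**Theorem 2.** *For every $\eta\in(0,1/2]$ there is $c_\eta>0$ such that the following holds. For $p\in\{1,2\}$ and every $K\ge1$, there are a connected graph with at most seven neighbours per node and a sampling set $\mathcal M$ with this property. Let $\mathbf a\mapsto\mathbf x(\mathbf a)$ be any map from $\{0,1\}^{\mathcal M}$ to feasible signals such that*

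- *each $x_i(\mathbf a)$ depends only on the labels within distance $K$ of $i$, and*
- *$\operatorname{err}_p(\mathbf x(\mathbf a))\le c_\eta K^{-p/2}$ for all $\mathbf a$.*

*Then there are labels $\mathbf a\le\mathbf a'$ and a node $i$ with*
$$x_i(\mathbf a)\ge1-\eta\qquad\text{and}\qquad x_i(\mathbf a')\le\eta. \tag{6}$$

*Proof.* See Appendices B and D. ∎

By (3), Theorem 2 applies to the averaged output of SLP for every $K\ge9/c_\eta^2$. No post-processing with $O(K)$ further rounds can remove such reversals while keeping the error $O(1/K)$ on all graphs.

Lower bounds for message passing usually exhibit nodes with *identical* views that need different outputs [14], [17]. Such an argument applies to SLP too, so it cannot give more than order $1/K$ for TV minimization. We instead exhibit nodes with *ordered* views that need outputs in the opposite order. In one dataset almost all labels are $1$, and the best estimate is close to $1$. In the other, the labels equal to $1$ form rare islands, and the best estimate is close to $0$ even inside an island. Nevertheless, the view from the centre of an island dominates, label by label, a typical view in the first dataset.

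Finally, consider a chain whose nodes know their positions $1,2,\dots$, as in a time series. For $s\in\{0,\dots,K-1\}$, delete the edges $\{i,i+1\}$ with $i\equiv s\pmod K$, and compute the smallest TV minimizer on each remaining block. Average the results over $s$. This instance of the shifting technique [18] is an order-preserving $K$-round method. For each $s$, the block optima sum to at most $F_1^*$, and a deleted edge costs at most its weight. Each edge is deleted for exactly one $s$, so the error is at most $1/K$. For order-preserving methods, chains are therefore far from being the hardest topology.

## V. Conclusions

We have determined, up to constant factors, the best accuracy that label propagation can reach in $K$ rounds while respecting the comparison principle. Uniformly in the size of the graph, the rates are $1/\sqrt K$ for TV minimization and $1/K$ for the Laplacian quadratic form. The faster rates of primal-dual and accelerated methods force almost complete reversals of some predictions.

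Our lower-bound constants are very small and have not been optimized. The results concern worst-case inputs, and we leave open how often reversals occur for typical data. We also leave open whether the dependence on $N$ in (5) persists when the graph is known in advance.

## Appendix

### A. Proof of the Upper Bound in Theorem 1

*Accuracy of Algorithm 1.* Let $\varphi(s):=\int_0^s\psi$ and $H(\mathbf x):=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\varphi(x_i-x_j)$. We use the norm $\|\mathbf u\|^2:=\sum_i2d_iu_i^2$. Since $\sum_{\{i,j\}\in\mathcal E} W_{i,j}(u_i-u_j)^2\le\|\mathbf u\|^2$, the convex function $H$ is $1$-smooth in this norm. Algorithm 1 is gradient descent with unit step size on the affine space of feasible signals.

Let $\mathbf z\in[0,1]^{\mathcal V}$ minimize $F_p$. By the standard analysis of gradient descent, $H(\mathbf x^{(t)})$ is non-increasing and
$$H(\mathbf x^{(t+1)})-H(\mathbf z)\le\tfrac12\|\mathbf x^{(t)}-\mathbf z\|^2-\tfrac12\|\mathbf x^{(t+1)}-\mathbf z\|^2 .$$
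Summing over $t$ and using $\|\mathbf x^{(0)}-\mathbf z\|^2\le\omega$ gives $H(\mathbf x^{(T)})-H(\mathbf z)\le\omega/(2T)$.

For $p=2$ we have $H=F_2/2$ on $[0,1]^{\mathcal V}$. For $p=1$ we have $|s|-\mu/2\le\varphi(s)/\mu\le|s|$, so the error is at most $\mu/2+1/(2\mu T)$. In both cases,
$$\operatorname{err}_p(\mathbf x^{(T)})\le T^{-p/2}. \tag{7}$$

*Effect of truncation.* If $T=K$, then $\hat{\mathbf x}=\mathbf x^{(T)}$. Assume now that $K<T\le K^2/(8\log N)$. We adapt the exponential-weight proof of the Davies–Gaffney heat kernel bound (cf. [19]) to the time-varying matrices (4). Fix a node $v$ and put
$$\lambda:=K/T\le1,\qquad q_i:=e^{-\lambda\min\{\operatorname{dist}(v,i),K\}},\qquad J(\mathbf u):=\sum_id_iq_iu_i^2 .$$
Let $\mathbf P$ be as in (4). Since $P_{i,i}\ge1/2$,
$$(\mathbf P\mathbf u)_i^2=\sum_jP_{i,j}u_j^2-\sum_{j<l}P_{i,j}P_{i,l}(u_j-u_l)^2\le\sum_jP_{i,j}u_j^2-\frac12\sum_{j\ne i}P_{i,j}(u_i-u_j)^2 .$$
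Using $d_iP_{i,j}=d_jP_{j,i}$, we obtain
$$J(\mathbf P\mathbf u)-J(\mathbf u)\le\sum_{\{i,j\}\in\mathcal E}d_iP_{i,j}\Big[(q_i-q_j)(u_j^2-u_i^2)-\tfrac12(q_i+q_j)(u_j-u_i)^2\Big].$$
Completing the square in $u_j-u_i$ bounds the bracket by
$$\frac{(q_i-q_j)^2(u_i+u_j)^2}{2(q_i+q_j)}\le(e^\lambda-1)\tanh(\lambda/2)\min\{q_i,q_j\}(u_i^2+u_j^2)\le\lambda^2(q_iu_i^2+q_ju_j^2).$$
As $\sum_{j\ne i}P_{i,j}\le1/2$, this yields
$$J(\mathbf P\mathbf u)\le(1+\lambda^2/2)J(\mathbf u). \tag{8}$$

Let $\mathbf u^{(t)}$ be the difference between $\mathbf x^{(t)}$ and the private iterate of $v$. Within distance $K$ of $v$, this difference vanishes at sampled nodes and evolves by (4) at the other nodes. The remaining nodes contribute at most $2\omega e^{-\lambda K}$ to $J$. Hence
$$J(\mathbf u^{(0)})\le2\omega e^{-\lambda K},\qquad J(\mathbf u^{(t+1)})\overset{(8)}{\le}(1+\lambda^2/2)J(\mathbf u^{(t)})+2\omega e^{-\lambda K}.$$
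Since $T+1\le K^2\le N$, it follows that
$$d_v\big(x_v^{(T)}-\hat x_v\big)^2\le J(\mathbf u^{(T)})\le2\omega(T+1)e^{-K^2/(2T)}\le2\omega N^{-3}.$$
The Cauchy–Schwarz inequality now gives $\sum_vd_v|x_v^{(T)}-\hat x_v|\le2\omega/N$. The function $|s|^p$ is $2$-Lipschitz on $[-1,1]$, so $F_p(\hat{\mathbf x})\le F_p(\mathbf x^{(T)})+4\omega/N$.

Together with (7), this shows that $\operatorname{err}_p(\hat{\mathbf x})\le5T^{-p/2}$ in both cases. The upper bound in (5) follows from $T\ge K^2/(16\min\{K,\log N\})$. ∎

### B. Construction of the Hard Datasets

Fix $p$, $\eta\in(0,1/2]$ and an integer $r\ge1$. We set
$$A:=\lceil196/\eta^2\rceil\ge784,\quad L:=\lceil A\sqrt{6r}\rceil\le3A\sqrt r,\quad\rho:=L^2,\quad m:=A\rho,\quad\delta:=(A^3L)^{-p}.$$

**Two Markov chains.** For $\theta\in\mathbb Z_m$, let $|\theta|$ be the cyclic distance to $0$. For $\beta\in\{0,A^2\}$, define the integers
$$w(\theta):=\rho+\beta\max\{\rho-|\theta|,0\},\qquad C(\theta,\theta'):=w(\theta)w(\theta')\,\mathbb 1\{|\theta-\theta'|\le L\}.$$
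Put $C(\theta):=\sum_{\theta'}C(\theta,\theta')$ and $Z:=\sum_\theta C(\theta)$. The transition probabilities $C(\theta,\theta')/C(\theta)$ define a reversible Markov chain with stationary law $\pi(\theta)=C(\theta)/Z$.

**Two random labelings of a tree.** Let $\mathbb F$ be the free group on $\sigma_1,\sigma_2,\sigma_3$, with identity $o$. Joining each $g$ to each $g\sigma_j$ turns $\mathbb F$ into a $6$-regular tree. Let $B_r$ be its ball of radius $r$ around $o$.

We assign random *phases* $\theta_g\in\mathbb Z_m$ by drawing $\theta_o$ from $\pi$ and moving outwards from $o$. Along the $\sigma_1$- and $\sigma_2$-edges, the phase is copied. Along each $\sigma_3$-edge, it makes an independent step of the Markov chain. The phases determine labels as follows.

- The *flat field* has $\beta=0$ and labels $a_g:=\mathbb 1\{|\theta_g|\le6\rho\}$.
- The *peaked field* has $\beta=A^2$ and labels $a_g:=\mathbb 1\{|\theta_g|\le2\rho\}$.

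In the flat field, $\pi$ is uniform and the steps are independent and uniform on $\{-L,\dots,L\}$. Its law is invariant under left multiplication by $\mathbb F$.

In the peaked field, $\sum_\theta w(\theta)\ge\beta\rho^2$, so $Z\ge(2L+1)\beta\rho^3$. Moreover, $C(\theta)=(2L+1)\rho^2$ whenever $|\theta|>2\rho$. Therefore
$$\mathbb P_{\rm flat}[a_o=1]=\frac{12\rho+1}m\le\frac{13}A,\qquad\mathbb P_{\rm peak}[a_o=0]\le\frac m{\beta\rho}=\frac1A. \tag{9}$$

**Lemma 1.** *Condition the flat field on $|\theta_o|\le\rho$ and the peaked field on $a_o=1$. The conditioned fields can be coupled so that $a_g^{\rm peak}\le a_g^{\rm flat}$ for all $g\in B_r$.*

*Proof.* Let $\beta=A^2$ and fix $\theta$. The numbers $w(\theta+s)$ with $|s|\le L$ differ by a factor of at most $1+2L\beta/\rho=1+2\beta/L$. Thus each step $s$ of the peaked chain from $\theta$ has probability at least $(1-2\beta/L)/(2L+1)$.

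Let $U_\theta$ be the distribution function of this step, and let $U$ be that of a uniform step. Then
$$|U_\theta-U|\le2\beta/L\le6\beta/(2L+1).$$
Both laws are supported on $\{-L,\dots,L\}$, so $U(s-6\beta)\le U_\theta(s)\le U(s+6\beta)$ for all integers $s$. Hence corresponding quantiles of the two laws differ by at most $6\beta$.

Draw the two root phases independently from their conditional laws. They differ by at most $3\rho$. On each $\sigma_3$-edge, generate the steps of both fields as quantiles of one common uniform random variable, independently for different edges. For every $g\in B_r$,
$$|\theta_g^{\rm flat}-\theta_g^{\rm peak}|\le3\rho+6A^2r\le4\rho .$$
Thus $|\theta_g^{\rm peak}|\le2\rho$ implies $|\theta_g^{\rm flat}|\le6\rho$. ∎

A *rule* is a function $f:\{0,1\}^{B_r}\to[0,1]$. It produces the estimates $x_g:=f((a_{gh})_{h\in B_r})$. Its local cost is
$$\Lambda_f:=\sum_{j=1}^3|x_o-x_{\sigma_j}|^p+\delta|x_o-a_o|^p,$$
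which is a non-negative function of the labels on $B_{r+1}$.

We need one known fact. Let $\mathbb F'$ be the subgroup generated by $\sigma_1,\sigma_2$, and let $(\xi_h)_{h\in\mathbb F'}$ be i.i.d. If $\chi_h=\phi((\xi_{hh'})_{h'\in\mathbb F'})$ for a bounded measurable function $\phi$, then
$$\sum_{j=1}^2\mathbb E(\chi_o-\chi_{\sigma_j})^2\ge(4-2\sqrt3)\operatorname{Var}\chi_o\ge\tfrac12\operatorname{Var}\chi_o. \tag{10}$$
Indeed, on mean-zero functions of an i.i.d. field, the operator averaging over the four shifts has the same spectrum as simple random walk on $\mathbb F'$ [20, Cor. 2.2]. The spectral radius of this walk is $\sqrt3/2$ [21].

**Lemma 2.** *If $\mathbb E\Lambda_f\le27\delta/A$ for both fields, then there are patterns $\alpha\le\alpha'$ in $\{0,1\}^{B_r}$ with $f(\alpha)-f(\alpha')\ge1-\eta$.*

*Proof.* Put $D_j:=\mathbb E|x_o-x_{\sigma_j}|$ and $D:=D_1+D_2+D_3$. For both fields, Jensen's inequality gives
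$$\mathbb E|x_o-a_o|\le\sqrt{27/A},\qquad D\le3\delta^{1/p}=\frac3{A^3L}. \tag{11}$$
For the peaked field, (9) and (11) imply
$$\mathbb E_{\rm peak}[x_o\mid a_o=1]\ge1-\frac{\sqrt{27/A}}{1-1/A}\ge1-\frac6{\sqrt A}. \tag{12}$$

Now consider the flat field, and let $\nu(\theta):=\mathbb E[x_o\mid\theta_o=\theta]$. We first show that $x_o$ is close to $\nu(\theta_o)$. Every $g\in\mathbb F$ is uniquely a product $ht$, where $h\in\mathbb F'$ and $t$ is either $o$ or a reduced word beginning with $\sigma_3^{\pm1}$. Given $\theta_o$, the blocks $\xi_h:=(\theta_{ht})_t$ are i.i.d.

We may therefore apply (10), conditionally on $\theta_o$, to $\chi_h:=\mathbb 1\{x_h>\tau\}$. An indicator satisfies $\mathbb E|\chi-\mathbb E\chi|=2\operatorname{Var}\chi$. Integrating over $\tau\in[0,1]$ and averaging over $\theta_o$ gives
$$\mathbb E|x_o-\nu(\theta_o)|\le4(D_1+D_2).$$
By invariance, the same bound holds at $\sigma_3$. Hence
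$$\mathbb E|\nu(\theta_o)-\nu(\theta_{\sigma_3})|\le8D. \tag{13}$$

Next we show that $\nu$ is almost constant. The function $n(k):=\frac1m\sum_\theta|\nu(\theta+k)-\nu(\theta)|$ is subadditive, and (13) says that $\sum_{|s|\le L}n(s)\le8(2L+1)D$. For $0\le k\le L$,
$$(L+1)\,n(k)\le\sum_{s=0}^L\big(n(s)+n(k-s)\big)\le32(L+1)D .$$
Every $k\in\{0,\dots,m-1\}$ is a sum of at most $AL$ numbers from $\{0,\dots,L\}$. By (11), $n(k)\le32ALD\le96/A^2$ for all $k$. Averaging over $k$ yields $\mathbb E|\nu(\theta_o)-\mathbb Ex_o|\le96/A^2$.

The event $|\theta_o|\le\rho$ has probability at least $2/A$. Using (9) and (11), we conclude that
$$\mathbb E_{\rm flat}\big[x_o\,\big|\,|\theta_o|\le\rho\big]\le\mathbb E_{\rm flat}\,x_o+\frac{48}A\le\sqrt{\frac{27}A}+\frac{61}A\le\frac8{\sqrt A}. \tag{14}$$

Let $\alpha\le\alpha'$ be the peaked and flat labels on $B_r$ under the coupling of Lemma 1. By (12) and (14),
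$$\mathbb E[f(\alpha)-f(\alpha')]\ge1-14/\sqrt A\ge1-\eta .$$
Some realization therefore has the stated property. ∎

**Finite models.** We transfer the two fields to finite sets using random permutations with prescribed pair statistics, a familiar model for Markov fields on free groups (cf. [22]). Three permutations of a set $Y$ define a right action of $\mathbb F$ on $Y$. We call $u\in Y$ *regular* if $g\mapsto ug$ is injective on $B_{r+1}$.

**Lemma 3.** *For each field there are a finite set $Y$, a map $\theta:Y\to\mathbb Z_m$ with empirical distribution $\pi$, and a random action of $\mathbb F$ on $Y$ with the following property. For an independent uniform $u\in Y$ and every $\tau\in\mathbb Z_m^{B_{r+1}}$,*
$$\mathbb P\big[u\text{ is regular and }\theta(ug)=\tau_g\text{ for all }g\in B_{r+1}\big]\ge\tfrac12\,\mathbb P\big[\theta_g=\tau_g\text{ for all }g\in B_{r+1}\big]. \tag{15}$$
*Moreover, $|Y|\le e^{c_0r}$, where $c_0$ depends only on $\eta$.*

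*Proof.* Let $b:=|B_{r+1}|\le2\cdot5^{r+1}$ and $k:=4b^2$. Let $Y$ be the disjoint union of classes $Y_\theta$, where $Y_\theta$ consists of $kC(\theta)$ points of phase $\theta$. Then $|Y|=kZ$. For fixed $A$, the number $Z$ is bounded by a polynomial in $r$, which gives the size bound.

Put $n_3(\theta,\theta'):=kC(\theta,\theta')$, and $n_j(\theta,\theta'):=kC(\theta)\mathbb 1\{\theta=\theta'\}$ for $j=1,2$. Independently for each $j$, let $\sigma_j$ act by a uniform permutation among those mapping exactly $n_j(\theta,\theta')$ points of $Y_\theta$ into $Y_{\theta'}$, for all $\theta,\theta'$. Since $n_j$ is symmetric with row sums $|Y_\theta|$, such permutations exist, and the inverse permutation has the same law.

Fix a pattern $\tau$ of positive probability. The phase of $u$ equals $\tau_o$ with probability $\pi(\tau_o)$. Reveal the points $ug$ in order of increasing length of $g$. Suppose that the points revealed so far are distinct and have the prescribed phases. Let the next point be $ug\sigma$, where $\sigma=\sigma_j^{\pm1}$, $\tau_g=\theta$ and $\tau_{g\sigma}=\theta'$. By distinctness, the $\sigma$-image of $ug$ has not yet been revealed.

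The points of $Y_\theta$ with unrevealed $\sigma$-image are exchangeable, and at least $n_j(\theta,\theta')-b$ of them are mapped into $Y_{\theta'}$. Given that $ug\sigma\in Y_{\theta'}$, this point is uniform among the points of $Y_{\theta'}$ with unrevealed preimage. These include all points of $Y_{\theta'}$ not seen so far. As $n_j(\theta,\theta')\ge k$ and $|Y_{\theta'}|\ge k$, the next point is new and has phase $\theta'$ with probability at least
$$\frac{n_j(\theta,\theta')}{|Y_\theta|}\Big(1-\frac bk\Big)^2 .$$
The first factor is the transition probability of the field. Multiplying these bounds and using $(1-b/k)^{2b}\ge1/2$ proves (15). ∎

Each point $u\in Y$ receives the label that its phase determines in the corresponding field.

**The empirical graphs.** Given a finite set $X$ with a right action of $\mathbb F$ and an integer $\ell\ge3$, we build a graph $\mathcal G(X,\ell)$ as follows.

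- For every $u\in X$ and $j\in\{1,2,3\}$, join $u$ to $u\sigma_j$ by a path of $\ell$ unit-weight edges with new interior nodes. This path is a cycle if $u\sigma_j=u$.
- Attach a leaf to every $u\in X$ by an edge of weight $\delta\ell^{1-p}$.

The leaves form the sampling set, and $a_u\in\{0,1\}$ denotes the label of the leaf at $u$. The graph is simple and has at most $3\ell|X|$ nodes, each with at most seven neighbours. Its total weight satisfies $\omega\le4\ell|X|$. Define
$$\varepsilon_0:=\frac\delta{8A\ell^p}\ge\frac{(\ell\sqrt r)^{-p}}{72A^9}. \tag{16}$$

By convexity, the path from $u$ to $u\sigma_j$ contributes at least $\ell^{1-p}|x_u-x_{u\sigma_j}|^p$ to $F_p(\mathbf x)$. For $z\in\{0,1\}$, the feasible signal equal to $z$ at all unsampled nodes has cost $\delta\ell^{1-p}|\{u:a_u\ne z\}|$. Consequently, every feasible $\mathbf x$ with $\operatorname{err}_p(\mathbf x)\le\varepsilon_0$ satisfies
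$$\frac1{|X|}\sum_{u\in X}\Big[\sum_{j=1}^3|x_u-x_{u\sigma_j}|^p+\delta|x_u-a_u|^p\Big]\le\delta\,\frac{|\{u:a_u\ne z\}|}{|X|}+\frac\delta{2A}. \tag{17}$$
We use $z=0$ for the flat field and $z=1$ for the peaked field.

### C. Proof of the Lower Bound in Theorem 1

Take $\eta=1/2$, so that $A$ and $c_0$ are absolute constants, and set
$$r:=\min\Big\{K,\Big\lfloor\frac{\log N}{4c_0}\Big\rfloor\Big\},\qquad\ell:=\lceil3K/r\rceil .$$
For $N\ge N_0$ we have $r\ge1$ and $3\le\ell\le4K/r$. The graphs $\mathcal G(Y,\ell)$ obtained from Lemma 3 have at most $12KN^{1/4}\le N$ nodes.

Suppose that an order-preserving $K$-round method has error at most $\varepsilon_0$ on all these graphs. Clip its output to $[0,1]$, assign distinct identifiers uniformly at random, and let $\mathbf x$ be the expected output. By convexity, $\operatorname{err}_p(\mathbf x)\le\varepsilon_0$.

Since $K<r\ell$, the $K$-view of $u\in Y$ lies within the paths and leaves attached to $uB_{r-1}$. If $g\mapsto ug$ is injective on $B_r$, this view is a fixed weighted tree, independent of $Y$, the action and $u$. Its identifiers form a uniform injection into $\{1,\dots,N\}$. Hence there is a single rule $f$, common to both fields, such that
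$$x_u=f\big((a_{ug})_{g\in B_r}\big)$$
at all such points and for all binary labels. Any patterns $\alpha\le\alpha'$ can be placed around one such point and extended by zeros. By (2), the rule $f$ is non-decreasing.

Now use the labels of either field. By (9), the right side of (17) is at most $27\delta/(2A)$. At a regular point $u$, the bracket in (17) equals $\Lambda_f$ evaluated at $(a_{ug})_{g\in B_{r+1}}$. Discard the other points, average over the random action, and apply (15). This gives $\mathbb E\Lambda_f\le27\delta/A$ for both fields. By Lemma 2, the rule $f$ is not non-decreasing, which is a contradiction.

Thus $R_p(K,N)\ge\varepsilon_0$. Since $\ell\sqrt r\le4K/\sqrt r$ and $r$ is at least a constant multiple of $\min\{K,\log N\}$, the lower bound in (5) follows from (16). ∎

### D. Proof of Theorem 2

Take $r:=K$, $\ell:=3$ and $c_\eta:=1/(648A^9)$. By (16), $c_\eta K^{-p/2}\le\varepsilon_0$.

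Only finitely many actions occur in Lemma 3 for the two fields. Let $\Gamma$ be the quotient of $\mathbb F$ by the intersection of their kernels. Then $\Gamma$ is a finite group through which all these actions factor. The ball $B_{r+1}$ embeds into $\Gamma$, because some action has a regular point. Let $\mathbb F$ act on $\Gamma$ by right multiplication. We show that the connected graph $\mathcal G(\Gamma,3)$ has the required property.

Let $\mathbf a\mapsto\mathbf x(\mathbf a)$ be as in the theorem. We may clip its values to $[0,1]$, since (6) for the clipped map implies (6) for the original one. By locality, every $\gamma\in\Gamma$ has a rule $f_\gamma$ such that
$$x_\gamma(\mathbf a)=f_\gamma\big((a_{\gamma g})_{g\in B_r}\big).$$
Let $f$ be the average of the rules $f_\gamma$.

Fix one of the fields and one of its actions on $Y$. Write $a(u)$ for the label of $u\in Y$, and put $\alpha^u:=(a(ug))_{g\in B_r}$. Each $y\in Y$ defines labels on $\mathcal G(\Gamma,3)$ by $a_\gamma:=a(y\gamma)$. Apply (17) to these labels and average over $y$. For fixed $\gamma$, the point $u=y\gamma$ runs through $Y$ as $y$ does. With (9), we obtain
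$$\frac1{|Y||\Gamma|}\sum_{u\in Y}\sum_{\gamma\in\Gamma}\Big[\sum_{j=1}^3\big|f_\gamma(\alpha^u)-f_{\gamma\sigma_j}(\alpha^{u\sigma_j})\big|^p+\delta\big|f_\gamma(\alpha^u)-a(u)\big|^p\Big]\le\frac{27\delta}{2A}.$$

For fixed $u$, Jensen's inequality shows that the average of the bracket over $\gamma$ is at least $\Lambda_f$ evaluated at $(a(ug))_{g\in B_{r+1}}$. Averaging over the action and applying (15) gives $\mathbb E\Lambda_f\le27\delta/A$ for both fields.

By Lemma 2, there are patterns $\alpha\le\alpha'$ with $f(\alpha)-f(\alpha')\ge1-\eta$. The same inequality holds for at least one of the rules $f_\gamma$. Since $f_\gamma$ takes values in $[0,1]$, we have $f_\gamma(\alpha)\ge1-\eta$ and $f_\gamma(\alpha')\le\eta$. Placing $\alpha$ and $\alpha'$ on $\gamma B_r$, with all other labels equal to zero, yields (6) at the node $i=\gamma$. ∎
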